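\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,esint,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{\textbf{Step #1} (#2).}}
\DeclareMathOperator{\dist}{dist}
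\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Rucks as anticracks]{Rucks as anticracks: an interfacial energy generated by dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compressed sheet lying on a rigid floor can shed length by forming rucks.
We study a clamped sheet whose separation $w\geq0$ from the floor is penalized by $w^q$, $0\leq q<2$, in the regime where a ruck of vanishing width costs about as much as the flat compressed state.
The limit energy is of free-discontinuity type: it consists of linear elasticity and of the interfacial term $c_q\int|[u]|^{\alpha}$, $\alpha=(2+3q)/(6+q)$, and it allows only normal, closing jumps.
Weight gives $\alpha=5/7$ and brittle adhesion gives $\alpha=1/3$.
We start from the F\"oppl--von K\'arm\'an model, and also from three-dimensional isotropic nonlinear elasticity at every power scaling strictly between those of Kirchhoff and von K\'arm\'an.
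In both cases we prove compactness and the lower bound for arbitrary sequences, and the matching upper bound for bounded displacements that jump on a smooth network with arbitrary junctions.
If the F\"oppl--von K\'arm\'an sheet may also undergo in-plane slips and separations, at a cost that diverges slowly enough, we prove $\Gamma$-convergence with no restriction on the jump set.
\end{abstract}

\keywords{Dimension reduction, disarrangements, $\Gamma$-convergence, buckling, delamination, cohesive energies}
\subjclass[2020]{49J45, (74K20, 74G60, 74G65)}

\maketitle
\tableofcontents

\section{Introduction}\label{intro}

Reduced theories of thin bodies usually inherit their discontinuities from the three-dimensional model.
The jump sets of brittle membranes and plates \cite{AT,BH,BF} are limits of cracks that are already present at positive thickness.
The same is true of the work of Carita, Matias, Morandotti, and Owen \cite{CMMO}, who combine dimension reduction with the energetics of slips and separations (disarrangements) developed in \cite{CF}.
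Their reduction excludes separations across planes parallel to the sheet, and it takes interfacial densities of degree one into densities of degree one.
They also find that a one-step reduction of the opening energy $|[u]\cdot\nu|$ gives zero, and they propose examining other scalings.

In this paper we place the opening energy on an interface of the excluded kind, the one between a sheet and a rigid floor, and we scale it so that it competes with bending.
A compressed sheet then lifts off along narrow ridges, as a rug does.
Seen from far away, such a \emph{ruck} is a line along which material has disappeared, that is, an \emph{anticrack} in the terminology of \cite{FP}.
We show that this picture is accurate at the level of energies.
Dimension reduction creates a jump set in a body that has no cracks, and it turns an energy of degree one on the floor into an energy of degree $5/7$ on that jump set.
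The same analysis applies to films that debond from a substrate.

The single straight ruck is well understood, and its exponents are known \cite{DD,KAM,VBA}.
Networks of rucks have been studied numerically, for instance in supported graphene \cite{ZA}.
The rigorous results on two-dimensional blister patterns are mainly scaling laws: see \cite{BCDM,JS} for a prescribed debonded region, \cite{BK} for a compliant substrate, and, closest to our setting, Bourne, Conti, and M\"uller \cite{BCM} for a free debonded region on a rigid substrate.
Concave jump energies have been obtained as limits of singular perturbations and of phase-field models, \emph{e.g.}, in \cite{ABG,CFI}.
There the softening is built into the bulk density, whereas here it is caused by buckling.
We know of no earlier derivation of a limit energy for ruck patterns of unprescribed geometry.

\subsection{Statement of the problem and results}
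Let $\omega\subset\R^2$ be a bounded Lipschitz domain and let $u_0\in C_c^\infty(\R^2;\R^2)$ be the boundary datum.
A pair $(u,w)$, made of an in-plane displacement and a deflection, is \emph{admissible} if
\[
u\in SBD(\R^2),\quad u=u_0\text{ outside }\omega,\qquad w\in H^2_0(\omega),\quad w\geq0 .
\]
For $\eps>0$ and $\kappa\in(0,+\infty]$ its energy is
\begin{equation}\label{E}
\begin{split}
\cE_\eps^\kappa(u,w):={}&\int_\omega \Big(Q\big(e(u)+\tfrac12\nabla w\otimes\nabla w\big)+\eps^2|\nabla^2w|^2+\eps^{-1-q/2}w^q\Big)\de x\\
&+\kappa\int_{J_u}h([u],\nu_u)\de\cH^1 .
\end{split}
\end{equation}
We make the following hypotheses.
\begin{itemize}
\item[$(H_1)$] $Q$ is a positive definite quadratic form on symmetric $2\times2$ matrices.
\item[$(H_2)$] $0\leq q<2$, where $w^0$ stands for the characteristic function of $\{w>0\}$.
\item[$(H_3)$] $h$ is a Borel function, $h(a,\nu)=h(-a,-\nu)$, and $c_h^{-1}|a|\leq h(a,\nu)\leq c_h|a|$ for some $c_h>0$.
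\end{itemize}
The case $q=1$ describes weight or a confining pressure, and the case $q=0$ describes brittle adhesion.
The last term in \eqref{E} is the cost of in-plane disarrangements.
For $\kappa=+\infty$ it forbids them, and \eqref{E} is the F\"oppl--von K\'arm\'an energy of an \emph{intact} sheet.

To describe the limit, set
\begin{equation}\label{cq}
\alpha:=\frac{2+3q}{6+q},\qquad
c_q:=\inf\bigg\{\int_\R(|\phi''|^2+\phi^q):\ \phi\in C_c^\infty(\R),\ \phi\geq0,\ \frac12\int_\R|\phi'|^2=1\bigg\}.
\end{equation}
Let $\cA$ be the set of those $u\in SBD(\R^2)$ with $u=u_0$ outside $\omega$ and $e(u)\in L^2$ whose jumps are normal and closing:
\begin{equation}\label{closing}
[u]=-|[u]|\,\nu_u\qquad\text{$\cH^1$-a.e.\ on }J_u .
\end{equation}
The set $J_u$ may include parts of $\partial\omega$.
We define
\begin{equation}\label{F}
\cF(u):=\int_\omega Q(e(u))\de x+c_q\int_{J_u}|[u]|^\alpha\de\cH^1\qquad\text{for }u\in\cA,
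\end{equation}
and $\cF:=+\infty$ elsewhere in $L^1(\R^2;\R^2)$.

\begin{definition}\label{tame}
A displacement $u\in\cA$ is \emph{tame}, and we write $u\in\cT$, if it is bounded and $\cH^1(J_u\setminus(K\cup\Gamma))=0$ for some $K$ and $\Gamma$ of the following kind.
The set $K$ is compact and has zero capacity.
The set $\Gamma$ is a smooth, relatively closed, one-dimensional submanifold of $\R^2\setminus K$ without boundary, each component of which lies in $\omega$ or in $\partial\omega$.
\end{definition}

Finite sets have zero capacity, so this covers finite networks of smooth arcs with arbitrary tips, crossings, and junctions.

\begin{theorem}[The F\"oppl--von K\'arm\'an sheet]\label{T1}
Assume $(H_1)$--$(H_3)$.
\begin{itemize}
\item[(i)] Let $\eps_n\to0$ and $\kappa_n\to+\infty$, with $\kappa_n=+\infty$ allowed, and let $(u_n,w_n)$ be admissible with $\sup_n\cE_{\eps_n}^{\kappa_n}(u_n,w_n)<+\infty$.
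Then $\{u_n\}$ is precompact in $L^1$.
If $u_n\to u$ in $L^1$, then $u\in\cA$,
\[
\tfrac12\nabla w_n\otimes\nabla w_n\,\cL^2\wsto|[u]|\,\nu_u\otimes\nu_u\,\cH^1\res J_u,
\qquad \cF(u)\leq\liminf_{n\to\infty}\cE_{\eps_n}^{\kappa_n}(u_n,w_n).
\]
\item[(ii)] For every $u\in\cT$ there are smooth admissible pairs $(u_\eps,w_\eps)$ such that $u_\eps\to u$ in $L^1$ and $\cE_\eps^\infty(u_\eps,w_\eps)\to\cF(u)$.
\end{itemize}
\end{theorem}

When disarrangements are possible, tameness is not needed, even though their cost diverges.

\begin{theorem}[The sheet with disarrangements]\label{T2}
Assume $(H_1)$--$(H_3)$.
There is a function $\bar\kappa(\eps)$, depending on the data and tending to $+\infty$ as $\eps\to0$, with the following property.
If $\kappa_\eps\to+\infty$ and $\kappa_\eps\leq\bar\kappa(\eps)$, then the functionals $u\mapsto\inf_w\cE_\eps^{\kappa_\eps}(u,w)$ $\Gamma$-converge to $\cF$ in $L^1(\R^2;\R^2)$.
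In particular, $\cF$ has a minimizer, $\inf\cE_\eps^{\kappa_\eps}\to\min\cF$, and almost minimizers converge along subsequences to minimizers of $\cF$.
\end{theorem}

The functional $\cF$ can also be reached in one step from nonlinear elasticity.
\begin{itemize}
\item[$(H_4)$] $W\colon\R^{3\times3}\to[0,+\infty]$ is Borel, frame indifferent, isotropic, and of class $C^2$ near $I$, with $W(I)=0$ and $W\geq c_W\dist^2(\cdot,SO(3))$ for some $c_W>0$.
\end{itemize}
In this case we take
\begin{equation}\label{Q}
Q_3(M):=\tfrac12D^2W(I)[M,M],\qquad Q(A):=\min_{f\in\R^3}Q_3(A+f\otimes e_3),\qquad b:=Q(e_1\otimes e_1).
\end{equation}
Fix $\beta\in(2,4)$.
For a thickness $t>0$ let $\Omega_t:=\omega\times(0,t)$, $\delta:=t^{\beta/2}$, and $\eps:=t\sqrt{b/(12\delta)}$, so that $\eps\to0$ and $\delta/t\to0$ as $t\to0$.
A deformation $y\in H^1(\Omega_t;\R^3)$ is admissible if $y_3\geq0$ and $y=(x'+\delta u_0(x'),x_3)$ on $\partial\omega\times(0,t)$.
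Its rescaled energy and its mean in-plane displacement are
\begin{gather*}
\cI_t(y):=\frac1{\delta^2t}\int_{\Omega_t}W(\nabla y)\de x+\eps^{-1-q/2}\delta^{-q/2}\int_\omega y_3(x',0)^q\de x',\\
U_t(y):=\frac1{\delta t}\int_0^t(y'-x')\de x_3\quad\text{in }\omega,\qquad U_t(y):=u_0\quad\text{outside }\omega .
\end{gather*}
For $q=1$ the second term of $\cI_t$ is a multiple of the opening energy of the interface $\omega\times\{0\}$.

\begin{theorem}[The three-dimensional sheet]\label{T3}
Assume $(H_2)$ and $(H_4)$, let $2<\beta<4$, and let $Q$ be given by \eqref{Q}.
\begin{itemize}
\item[(i)] If $t_n\to0$ and the $y_n$ are admissible with $\sup_n\cI_{t_n}(y_n)<+\infty$, then $\{U_{t_n}(y_n)\}$ is precompact in $L^1$.
If it converges to $u$, then $u\in\cA$ and $\cF(u)\leq\liminf_n\cI_{t_n}(y_n)$.
\item[(ii)] For every $u\in\cT$ there are smooth, injective, admissible $y_t$ such that $U_t(y_t)\to u$ in $L^1$ and $\cI_t(y_t)\to\cF(u)$.
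\end{itemize}
\end{theorem}

\begin{remark}\label{scope}
For intact sheets we prove the upper bound only on $\cT$, and we do not know whether $\cT$ is dense in energy in $\cA$.
What follows for their minimal energies is
\begin{equation}\label{sandwich}
\min\cF\leq\liminf_{\eps\to0}\,\inf\cE_\eps^\infty\leq\limsup_{\eps\to0}\,\inf\cE_\eps^\infty\leq\inf_{\cT}\cF,
\end{equation}
and likewise for $\cI_t$.
Theorem \ref{T2} has no such gap, but its threshold $\bar\kappa$ is not explicit.
Note also that in \eqref{E} only $u$ may jump, so that hinges are excluded.
\end{remark}

Two features of \eqref{closing} are central to the proofs.
It comes from the positivity of $\nabla w\otimes\nabla w$, which also supplies a bound in $BD$ that a sublinear jump energy alone would not give.
It is preserved under multiplication by nonnegative functions, so that a logarithmic cut-off removes a junction at arbitrarily small cost.

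Section \ref{prel} collects notation and known results, and Section \ref{single} treats a single ruck.
Theorems \ref{T1}, \ref{T2}, and \ref{T3} are proved in Sections \ref{plate}, \ref{disarr}, and \ref{onestep}.
In Section \ref{example} we determine the order of both ends of \eqref{sandwich} under uniform compression, and we compare the result with \cite{BCM}.
Section \ref{concl} lists some open questions.

\section{Preliminaries}\label{prel}

\subsection{Notation}
\begin{itemize}
\item[-] $a\odot b:=\sym(a\otimes b)$, matrices carry the Frobenius norm, and $Q(M):=Q(\sym M)$;
\item[-] $x=(x',x_3)$, and $M'$ is the upper left $2\times2$ block of $M\in\R^{3\times3}$; planar vectors and matrices are completed by zeros when they are used in $\R^3$;
\item[-] $\|\cdot\|_p$ is the $L^p$ norm, $\one_D$ is the characteristic function of $D$, and deflections are extended by zero outside $\omega$;
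\item[-] a compact set $K\subset\R^2$ has \emph{zero capacity} if there are $\chi_k\in C_c^\infty(\R^2;[0,1])$, each equal to $1$ near $K$, with $\chi_k\to0$ in $H^1$;
\item[-] $C$ is a positive constant whose value may vary.
\end{itemize}

\subsection{$BD$ functions}
A field $u\in L^1(\R^2;\R^2)$ belongs to $BD(\R^2)$ if $Eu:=\sym Du$ is a finite measure.
It belongs to $SBD(\R^2)$ if moreover
\[
Eu=e(u)\cL^2+E^ju,\qquad E^ju:=[u]\odot\nu_u\,\cH^1\res J_u,
\]
where $J_u$ is the countably rectifiable jump set and $[u]=u^+-u^-$.
Fields supported in a fixed ball with $|Eu|(\R^2)\leq C$ form a precompact subset of $L^1$ \cite{T}.
For $|\xi|=1$ and $y\in\xi^\perp$ let $u^\xi_y(s):=u(y+s\xi)\cdot\xi$.

\begin{theorem}[{\cite[Theorem 4.5 and Proposition 4.7]{ACD}}]\label{slicing}
Let $u\in BD(\R^2)$ and $|\xi|=1$.
For a.e.\ $y$ the slice $u^\xi_y$ is in $BV(\R)$, and its absolutely continuous derivative is $e(u)\xi\cdot\xi$.
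For $\gamma>0$ and Borel $\psi\geq0$,
\[
\int_{\xi^\perp}\sum_s\psi(y+s\xi)\,|[u^\xi_y](s)|^\gamma\de y=\int_{J_u}\psi\,|[u]\cdot\xi|^\gamma\,|\nu_u\cdot\xi|\de\cH^1 .
\]
Moreover, $u\in SBD(\R^2)$ if and only if, for every $\xi$, almost all slices are in $SBV(\R)$.
\end{theorem}

The next statement is Alberti's theorem, followed by extension by zero.

\begin{theorem}[\cite{Al}]\label{Alberti}
For every $f\in L^1(\omega;\R^{2\times2})$ there is $v\in SBV(\R^2;\R^2)$, vanishing outside $\omega$, with $\nabla v=f$ a.e.\ in $\omega$ and $\|v\|_1+|Dv|(\R^2)\leq C(\omega)\|f\|_1$.
\end{theorem}

\subsection{Rigidity and $\Gamma$-convergence}

\begin{theorem}[{\cite[Theorem 3.1]{FJM}}]\label{rigidity}
Let $Z\subset\R^3$ be a bounded Lipschitz domain.
For every $y\in H^1(Z;\R^3)$ there is $R\in SO(3)$ with $\int_Z|\nabla y-R|^2\leq C(Z)\int_Z\dist^2(\nabla y,SO(3))$.
The constant is invariant under translations and dilations of $Z$.
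\end{theorem}

We refer to \cite{DM} for $\Gamma$-convergence.
The $\Gamma$-upper limit is lower semicontinuous.
In proving an upper bound at $u$ we may therefore replace $u$ by fields $u^k\to u$ in $L^1$ with $\limsup_k\cF(u^k)\leq\cF(u)$, and we may allow arbitrarily small errors in energy and in $L^1$.
A diagonal argument then gives the recovery sequence.

\section{The energy of a single ruck}\label{single}

In this section integrals are taken over $\R$ unless otherwise indicated.

\begin{lemma}\label{L1}
We have $0<c_q<+\infty$ and $c_0=3(2\pi^2)^{1/3}$.
Every nonnegative $\phi\in C_c^\infty(\R)$ satisfies
\begin{equation}\label{GN}
c_q\Big(\frac12\int|\phi'|^2\Big)^\alpha\leq J(\phi):=\int(|\phi''|^2+\phi^q).
\end{equation}
\end{lemma}

\begin{proof}
For $\Delta>0$ let
\begin{equation}\label{scaling}
\phi_\Delta(s):=\sqrt{\Delta\ell}\;\phi(s/\ell),\qquad \ell:=\Delta^{(1-\alpha)/2}.
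\end{equation}
Then $\int|\phi_\Delta'|^2=\Delta\int|\phi'|^2$.
Since $\Delta\ell^{-2}=\Delta^{q/2}\ell^{1+q/2}=\Delta^\alpha$, we also have $J(\phi_\Delta)=\Delta^\alpha J(\phi)$.
This gives \eqref{GN}.

Let $\|\phi'\|_2^2=2$.
From $\|\phi\|_\infty^2\leq\|\phi\|_2\|\phi'\|_2$ and $\|\phi\|_2^2\leq\|\phi\|_\infty^{2-q}J(\phi)$ we get $\|\phi\|_2^{1+q/2}\leq\sqrt2J(\phi)$.
Together with $2\leq\|\phi\|_2\|\phi''\|_2$, this bounds $J(\phi)$ from below.

Finally let $q=0$.
On a component of $\{\phi>0\}$ of length $\ell$ on which $\frac12\int|\phi'|^2=\Delta$, Wirtinger's inequality for $\phi'$ bounds the energy from below by $8\pi^2\Delta\ell^{-2}+\ell\geq3(2\pi^2\Delta)^{1/3}$.
Summing over the components gives $c_0\geq3(2\pi^2)^{1/3}$.
Mollifications of one suitably scaled arch of $1-\cos$ give equality.
\end{proof}

In three dimensions the bending energy controls a mean deflection, while the floor acts on the lower face.
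We therefore need a version of \eqref{GN} with two nearby functions.

\begin{lemma}\label{L2}
Let $V_n\in H^2(\R)$ have compact support and let $\bar V_n\geq0$ be measurable.
If $\|V_n-\bar V_n\|_2\to0$ and $\frac12\int|V_n'|^2\to\Delta<+\infty$, then
\[
c_q\Delta^\alpha\leq\liminf_{n\to\infty}\int(|V_n''|^2+\bar V_n^q).
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is a finite limit.
Fix $\eta\in(0,1)$.
The negative parts satisfy $\|V_n^-\|_\infty^2\leq\|V_n-\bar V_n\|_2\|V_n'\|_2\to0$, so $Z:=V_n+\eta^2$ is positive for large $n$.
Integration by parts gives $\int|Z'|^4Z^{-2}=3\int|Z'|^2Z^{-1}Z''$, and hence $\int|Z'|^4Z^{-2}\leq9\int|Z''|^2$ (cf.\ \cite{LV}).
On the compact set $K_n:=\{V_n\geq\eta^2\}$ we have $Z\leq2V_n$, so that
\begin{equation}\label{LV}
\int_{K_n}|V_n'|^4V_n^{-2}\leq36\int|V_n''|^2 .
\end{equation}
Choose $T\in C^2(\R)$ with $T=0$ on $(-\infty,\eta^2]$, $0\leq T'\leq1$, $T'=1$ on $[\eta,+\infty)$, and $|sT''(s)|\leq2/|\log\eta|$.
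The function $\phi_n:=T(V_n)$ vanishes outside $K_n$, and $0\leq\phi_n\leq V_n$ on $K_n$.
Applying \eqref{GN} to its mollifications and using \eqref{LV}, we obtain
\begin{equation}\label{trunc}
c_q\Big(\frac12\int|\phi_n'|^2\Big)^\alpha\leq\Big(1+\frac{12}{|\log\eta|}\Big)^2\int|V_n''|^2+\int_{K_n}V_n^q .
\end{equation}
At each point of $K_n$, either $V_n\leq(1+\eta)\bar V_n$ or $V_n-\bar V_n\geq\frac\eta{1+\eta}V_n$.
In the second case $V_n^q\leq C_\eta|V_n-\bar V_n|^2$.
Thus $\int_{K_n}V_n^q\leq(1+\eta)^q\int\bar V_n^q+o(1)$.
Moreover,
\[
\begin{split}
0\leq\int(|V_n'|^2-|\phi_n'|^2)&\leq\int_{\{V_n<\eta\}}|V_n'|^2=-\int\min\{V_n,\eta\}\,V_n''\\
&\leq C\|\min\{\bar V_n,\eta\}\|_2+o(1)\leq C\eta^{1-q/2}+o(1).
\end{split}
\]
It remains to let $n\to\infty$ and then $\eta\to0$ in \eqref{trunc}.
\end{proof}

Since $\alpha<1$, the excess length concentrates at points.
The argument is that of Lions \cite{L}.

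\begin{lemma}\label{L3}
Let $\eps_n\to0$.
Let $w_n\in H^2(\R)$ and $\bar w_n\geq0$ vanish outside a fixed bounded interval, with $\|w_n-\bar w_n\|_2=o(\eps_n)$.
Suppose that
\[
\tfrac12|w_n'|^2\cL^1\wsto m,\qquad\big(\eps_n^2|w_n''|^2+\eps_n^{-1-q/2}\bar w_n^q\big)\cL^1\wsto\Lambda .
\]
Then $m$ is purely atomic, and $c_q\,m(\{s\})^\alpha\leq\Lambda(\{s\})$ for every $s\in\R$.
\end{lemma}

\begin{proof}
The $w_n$ are bounded in $H^1$ and tend to zero in measure, hence uniformly.
For $\chi\in C_c^\infty(\R;[0,1])$ we therefore have
\[
\frac12\int|(\chi w_n)'|^2\to\int\chi^2\de m,\qquad \eps_n\|(\chi w_n)''-\chi w_n''\|_2\to0 .
\]
Apply Lemma \ref{L2} to $V_n(s):=\eps_n^{-1/2}(\chi w_n)(\eps_ns)$ and $\bar V_n(s):=\eps_n^{-1/2}(\chi\bar w_n)(\eps_ns)$.
This gives $c_q(\int\chi^2\de m)^\alpha\leq\Lambda(\supp\chi)$.
Hence $c_q\,m(B)^\alpha\leq\Lambda(B)$ for compact sets $B$, and then for all Borel sets.
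For any $\eta>0$, the complement of the set of atoms of $\Lambda$ can be split into finitely many Borel sets of $\Lambda$-measure at most $\eta$.
Its $m$-measure is therefore at most $C\eta^{1/\alpha-1}\Lambda(\R)$, and so it is zero.
\end{proof}

\section{The F\"oppl--von K\'arm\'an sheet}\label{plate}

\subsection{Upper bound}\label{upper}
We construct the sequence in Theorem \ref{T1}(ii) and prove that the upper limit of its energy is at most $\cF(u)$.
Convergence of the energy then follows from part (i).
Let $u\in\cT$, with $K$ and $\Gamma$ as in Definition \ref{tame}.

\step{1}{Removal of the junctions}
Take $\chi_k$ as in the definition of zero capacity and set $u^k:=u-\chi_k(u-u_0)$.
Then
\[
[u^k]=(1-\chi_k)[u],\qquad e(u^k)=e(u)-\chi_k\,e(u-u_0)-\nabla\chi_k\odot(u-u_0).
\]
Thus $u^k\in\cA$, $u^k\to u$ in $L^1$, and $|[u^k]|\leq|[u]|$.
Since $u$ is bounded, $e(u^k)\to e(u)$ in $L^2$.
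We may therefore assume that $u$ jumps only on a compact subset of $\Gamma$.

\step{2}{Smoothing}
This compact set lies in a relatively open set $\Gamma_0\Subset\Gamma$ made of finitely many arcs and closed curves with disjoint closures.
Let $\nu$ be a smooth unit normal on $\Gamma_0$, pointing into $\omega$ on $\Gamma_0\cap\partial\omega$.
For small $d_0>0$, the formula $x=s+d\,\nu(s)$, with $s\in\Gamma_0$ and $|d|<d_0$, defines smooth coordinates in a tube.
Denote its two halves by $N^\pm:=\{0<\pm d<d_0\}$.
We may assume $N^+\subset\omega$.

By Korn's inequality $u\in H^1(N^\pm)$.
Hence $\Delta:=-[u]\cdot\nu$ is a nonnegative element of $H^{1/2}(\Gamma_0)$ with compact support.
There are nonnegative $a_k\in C_c^\infty(\Gamma_0)$, supported in a fixed compact set, with $a_k^2\to\Delta$ in $H^{1/2}$.
Indeed, one first mollifies $\Delta$, and for smooth $\Delta$ the squares of $\Delta/\sqrt{\Delta+\eta}$ converge to $\Delta$ in $H^1$ as $\eta\to0$.

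Choose $z_k\to0$ in $H^1(N^+)$ with trace $(\Delta-a_k^2)\nu$ on $\Gamma_0$ and zero trace on the rest of $\partial N^+$, and extend it by zero.
Then $u+z_k\in\cA$ has jump $-a_k^2\nu$, and $\cF(u+z_k)\to\cF(u)$.
Fix $\zeta\in C_c^\infty(-d_0,d_0)$ equal to $1$ near $0$.
The field $u+z_k+a_k^2\zeta(d)\one_{N^+}\nu$ has no jumps, so by Korn's inequality it lies in $u_0+H^1_0(\omega;\R^2)$.
Approximating it in $H^1$, we reduce to the case
\begin{equation}\label{elementary}
u=\varphi-a(s)^2\zeta(d)\one_{N^+}\nu(s),\qquad \varphi-u_0\in C_c^\infty(\omega;\R^2),\quad 0\leq a\in C_c^\infty(\Gamma_0).
\end{equation}

\step{3}{Insertion of the rucks}
Given $\eta>0$, choose a competitor $\phi$ in \eqref{cq}, supported in $(0,+\infty)$, with $J(\phi)\leq c_q+\eta$.
Set
\[
\ell(s):=(a(s)^2+\eta)^{(1-\alpha)/2},\qquad\theta:=\frac d{\eps\ell(s)},\qquad P(\theta):=\frac12\int_{-\infty}^\theta|\phi'|^2,
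\]
and define in the tube
\begin{equation}\label{recovery}
w_\eps:=a\sqrt{\eps\ell}\;\phi(\theta),\qquad u_\eps:=\varphi-a^2\zeta(d)P(\theta)\,\nu .
\end{equation}
Elsewhere let $w_\eps:=0$ and $u_\eps:=\varphi$.
For small $\eps$, the functions $w_\eps$ and $u_\eps-u_0$ are smooth and compactly supported in $\omega$.
Outside the layer $S_\eps:=\{0<d<C\eps\}$ we have $(u_\eps,w_\eps)=(u,0)$, so $u_\eps\to u$ in $L^1$.
In the layer $\nabla\theta=\nu/(\eps\ell)+O(1)$, and therefore
\begin{equation}\label{sizes}
\begin{aligned}
\nabla u_\eps&=-\frac{a^2\phi'(\theta)^2}{2\eps\ell}\,\nu\otimes\nu+O(1),&
\nabla w_\eps&=\frac{a\,\phi'(\theta)}{(\eps\ell)^{1/2}}\,\nu+O(\eps^{1/2}),\\
\nabla^2w_\eps&=\frac{a\,\phi''(\theta)}{(\eps\ell)^{3/2}}\,\nu\otimes\nu+O(\eps^{-1/2}),&
\nabla^3w_\eps&=O(\eps^{-5/2}).
\end{aligned}
\end{equation}
The terms of order $1/\eps$ cancel in $A_\eps:=e(u_\eps)+\frac12\nabla w_\eps\otimes\nabla w_\eps$.
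Thus $A_\eps$ is uniformly bounded, and $A_\eps\to e(u)$ in $L^2$.
Finally,
\[
\begin{split}
\lim_{\eps\to0}\int_\omega\big(\eps^2|\nabla^2w_\eps|^2+\eps^{-1-q/2}w_\eps^q\big)
&=\int_{\Gamma_0}\Big(a^2\ell^{-2}\int_\R|\phi''|^2+a^q\ell^{1+q/2}\int_\R\phi^q\Big)\de\cH^1\\
&\leq(c_q+\eta)\int_{\Gamma_0}(a^2+\eta)^\alpha\de\cH^1 .
\end{split}
\]
Since $\eta$ is arbitrary, the upper bound follows.\qed

\subsection{Compactness and lower bound}
We prove a statement that also serves for the three-dimensional problem.
The use of slices follows \cite{BCD}.

\begin{proposition}\label{P}
Let $\eps_n\to0$.
Let $u_n\in SBD(\R^2)$, $w_n\in H^2(\R^2)$, measurable $\bar w_n\geq0$, and symmetric $A_n\in L^2(\R^2;\R^{2\times2})$ all vanish outside a fixed ball.
Set $g_n:=\eps_n^2|\nabla^2w_n|^2+\eps_n^{-1-q/2}\bar w_n^q$.
Assume that $\sup_n\int(|A_n|^2+g_n)<+\infty$ and that
\begin{equation}\label{errors}
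\big\|e(u_n)+\tfrac12\nabla w_n\otimes\nabla w_n-A_n\big\|_1+\int_{J_{u_n}}|[u_n]|\de\cH^1+\eps_n^{-2}\|w_n-\bar w_n\|_2^2\to0 .
\end{equation}
Then $\{u_n\}$ is precompact in $L^1$.
If $u_n\to u$ in $L^1$, then $u\in SBD(\R^2)$ satisfies \eqref{closing}, $A_n\wto e(u)$ in $L^2$, $\frac12\nabla w_n\otimes\nabla w_n\,\cL^2\wsto-E^ju$, and
\[
c_q\int_{J_u}|[u]|^\alpha\de\cH^1\leq\liminf_{n\to\infty}\int g_n .
\]
\end{proposition}

\begin{proof}
\step{1}{Compactness}
Since $Eu_n(\R^2)=0$, taking traces in \eqref{errors} gives $\frac12\int|\nabla w_n|^2=\int\tr A_n+o(1)\leq C$.
Hence $|Eu_n|(\R^2)\leq C$, and $\{u_n\}$ is precompact.
For the remaining assertions we may pass to subsequences.
We assume that
\[
A_n\wto A\text{ in }L^2,\qquad\tfrac12\nabla w_n\otimes\nabla w_n\,\cL^2\wsto\mu,\qquad g_n\cL^2\wsto\Lambda .
\]
The measure $\mu$ is positive semidefinite, and
\begin{equation}\label{split}
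Eu=A\,\cL^2-\mu .
\end{equation}

\step{2}{Slices}
Fix a unit vector $\xi$ and let $L_y:=y+\R\xi$.
After extracting a subsequence, for a.e.\ $y$ we have $(u_n)^\xi_y\to u^\xi_y$ in $L^1$, $\|w_n-\bar w_n\|_{L^2(L_y)}=o(\eps_n)$, and
\begin{equation}\label{1d}
D(u_n)^\xi_y=\big(A_n\xi\cdot\xi-\tfrac12|\partial_\xi w_n|^2\big)\cL^1+p_{n,y},\qquad|p_{n,y}|(\R)\to0 .
\end{equation}
By Fatou's lemma, $H_n(y):=\int_{L_y}(|A_n|^2+g_n)$ has a bounded subsequence for a.e.\ $y$.
Consider \emph{any} such subsequence.
Integrating \eqref{1d} shows that $\int_{L_y}|\partial_\xi w_n|^2$ is bounded along it.
Thus, along a further subsequence, $A_n\xi\cdot\xi\wto f$ in $L^2(L_y)$ and Lemma \ref{L3} applies.
We obtain $Du^\xi_y=f\cL^1-m$ with $m$ purely atomic.
Hence $u^\xi_y\in SBV(\R)$, $f=e(u)\xi\cdot\xi$, and $m(\{s\})=|[u^\xi_y](s)|$.

Since $\xi$ is arbitrary, $u\in SBD(\R^2)$.
By \eqref{split}, $A\geq e(u)$ a.e., and $[u]\odot\nu_u\leq0$ on $J_u$.
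If $\tau\perp\nu_u$, then $([u]\odot\nu_u)\tau\cdot\tau=0$, and semidefiniteness gives $([u]\odot\nu_u)\tau=0$.
This means $[u]\cdot\tau=0$, which proves \eqref{closing}.

\step{3}{Lower bound -- bulk and surface}
Let $\psi\in C_c(\R^2)$ be nonnegative and let $\eta>0$.
For a.e.\ $y$,
\[
c_q\sum_s\psi\,|[u^\xi_y]|^\alpha-\int_{L_y}e(u)\xi\cdot\xi\leq\liminf_{n\to\infty}\bigg(\int_{L_y}(\psi g_n-A_n\xi\cdot\xi)+\eta H_n(y)\bigg).
\]
Indeed, $H_n(y)$ is bounded along any subsequence that realizes a finite lower limit, so Step 2 and Lemma \ref{L3} apply to that subsequence.
The expression in brackets is at least $-C/\eta$, and it vanishes for large $|y|$.
We integrate in $y$, use Fatou's lemma and Theorem \ref{slicing}, and let $\eta\to0$.
This gives
\[
c_q\int_{J_u}\psi\,|[u]|^\alpha|\nu_u\cdot\xi|^{1+\alpha}\de\cH^1+\int_{\R^2}(A-e(u))\xi\cdot\xi\de x\leq\int\psi\de\Lambda .
\]
Since $A\geq e(u)$, the choice $\psi=0$ yields $A=e(u)$, and so $\mu=-E^ju$.
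It follows that $\Lambda\geq c_q|[u]|^\alpha|\nu_u\cdot\xi|^{1+\alpha}\cH^1\res J_u$ for every $\xi$.
Taking the supremum over a countable dense set of directions, we get $\Lambda\geq c_q|[u]|^\alpha\cH^1\res J_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Apply Proposition \ref{P} with $\bar w_n:=w_n$ and $A_n:=e(u_n)+\frac12\nabla w_n\otimes\nabla w_n$.
Condition \eqref{errors} holds because $\int_{J_{u_n}}|[u_n]|\de\cH^1\leq C/\kappa_n$.
The conclusion follows from the weak lower semicontinuity of $A\mapsto\int_\omega Q(A)$.
\end{proof}

\section{The sheet with disarrangements}\label{disarr}

We first replace a general jump set by finitely many segments, up to disarrangements of small total size.

\begin{lemma}\label{segments}
Let $\cF(u)<+\infty$ and $0<\eta<1/2$.
There are disjoint closed segments $S_1,\dots,S_k\subset\omega$ with unit normals $\nu_i$, numbers $\Delta_i>0$, and a field $\tilde u\in SBD(\R^2)$, equal to $u_0$ outside $\omega$, such that $e(\tilde u)=e(u)$ and
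\begin{gather}
\|\tilde u-u\|_1+\Big|E^j\tilde u+\sum_i\Delta_i\,\nu_i\otimes\nu_i\,\cH^1\res S_i\Big|(\R^2)\leq C\eta,\label{seg1}\\
\sum_i\Delta_i^\alpha\,\cH^1(S_i)\leq(1+\eta)\int_{J_u}|[u]|^\alpha\de\cH^1 .\label{seg2}
\end{gather}
The constant $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Let $\mu:=-E^ju$.
Up to a null set, $J_u$ is covered by $\partial\omega$ and by countably many $C^1$ arcs in $\omega$.
Consider $x\in J_u$ on one of these curves.
Let $P:=\omega$ if $x\in\partial\omega$, and otherwise let $P$ be one side of the arc near $x$.
For $\cH^1$-a.e.\ $x$, the curve $\partial P$ has a tangent at $x$, with inner normal $\nu=\pm\nu_u(x)$.
Put $\Delta:=|[u](x)|$, and let $B_r$ be the closed disc of radius $r$ centered at $x$.
Besicovitch's differentiation theorem and \eqref{closing} give, again for $\cH^1$-a.e.\ $x$,
\[
|\mu-\Delta\,\nu\odot D\one_P|(B_r)=o(r),\qquad\frac1{2r}\int_{J_u\cap B_r}|[u]|^\gamma\de\cH^1\to\Delta^\gamma\quad(\gamma=\alpha,1).
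\]
For small $r$ the chord $S:=B_r\cap\{y:(y-x)\cdot\nu=\eta r\}$ lies in $P\cap\omega$.
Let $G:=P\cap B_r\cap\{y:(y-x)\cdot\nu<\eta r\}\subset\omega$ and $z:=\Delta\nu\one_G$.
The boundary of $G$ consists of $\partial P\cap B_r$, of $S$, and of a part of $\partial B_r$ of length at most $C\eta r$.
Hence, for all small $r$,
\begin{gather*}
\|z\|_1+\big|Ez-\mu+\Delta\,\nu\otimes\nu\,\cH^1\res S\big|(B_r)\leq C\eta\,|\mu|(B_r),\\
\Delta^\alpha\cH^1(S)\leq(1+\eta)\int_{J_u\cap B_r}|[u]|^\alpha\de\cH^1 ,
\end{gather*}
with an absolute constant $C$.
By the Vitali--Besicovitch theorem \cite[Theorem 2.19]{AFP}, finitely many disjoint discs of this kind cover $J_u$ up to a set of $|\mu|$-measure less than $\eta$.
We obtain $\tilde u$ by adding the corresponding fields $z$ to $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Compactness and the lower bound are contained in Theorem \ref{T1}(i).

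\step{1}{Upper bound for fixed $\kappa<+\infty$}
Let $\cF(u)<+\infty$, and take $\tilde u$ from Lemma \ref{segments}.
Choose $\phi$ as in Step 3 of Section \ref{upper}, and let $\phi_{\Delta_i}$ be given by \eqref{scaling}.
Use coordinates in which $S_i=[0,l]\times\{0\}$.
Choose $\chi_\eps\in C_c^\infty((0,l);[0,1])$, equal to $1$ on $[\eps,l-\eps]$, with $\eps|\chi_\eps'|+\eps^2|\chi_\eps''|\leq C$.
Define
\[
w^i_\eps:=\sqrt\eps\,\chi_\eps(x_1)\,\phi_{\Delta_i}(x_2/\eps),\qquad
z^i_\eps:=\one_{(0,l)\times(0,+\infty)}\Big(\frac12\int_{x_2/\eps}^{+\infty}|\phi_{\Delta_i}'|^2\Big)e_2 .
\]
For small $\eps$ these functions are supported in thin rectangles inside $\omega$, disjoint for distinct $i$.
Let $w_\eps$ and $z_\eps$ be their sums over $i$.

The measure $E^jz^i_\eps$ equals $\Delta_i\,\nu_i\otimes\nu_i\,\cH^1\res S_i$, plus a measure of mass $O(\eps)$ on the short sides of the rectangle.
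The field $f_\eps:=e(z_\eps)+\frac12\nabla w_\eps\otimes\nabla w_\eps$ is $O(1/\eps)$, and it vanishes except within distance $C\eps$ of the ends of the segments.
Thus $\|f_\eps\|_1=O(\eps)$.
Let $v_\eps$ be given by Theorem \ref{Alberti} with $\nabla v_\eps=-f_\eps$, and set $u_\eps:=\tilde u+z_\eps+v_\eps$.

The pair $(u_\eps,w_\eps)$ is admissible, $u_\eps\to\tilde u$ in $L^1$, and
\[
e(u_\eps)+\tfrac12\nabla w_\eps\otimes\nabla w_\eps=e(u),\qquad|E^ju_\eps|(\R^2)\leq C\eta+O(\eps),
\]
where we used \eqref{seg1}.
The bending and floor terms of $w_\eps$ add up to $J(\phi)\sum_i\Delta_i^\alpha\cH^1(S_i)+O(\eps)$.
Since $|a|\leq\sqrt2\,|a\odot\nu|$ for unit vectors $\nu$, $(H_3)$ and \eqref{seg2} give
\[
\limsup_{\eps\to0}\cE_\eps^\kappa(u_\eps,w_\eps)\leq\cF(u)+C(1+\kappa)\eta .
\]
Hence, for every finite $\kappa$, the $\Gamma$-upper limit of $\inf_w\cE^\kappa_\eps(\cdot,w)$ is at most $\cF$.

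\step{2}{Choice of $\bar\kappa$}
The set $\{(u,\cF(u)):\cF(u)<+\infty\}\subset L^1\times\R$ contains a dense sequence $\{(u^j,\cF(u^j))\}$.
By Step 1 there are numbers $\eps_k\downarrow0$ with the following property: for $\eps\leq\eps_k$ and $j\leq k$, some admissible pair $(v,w)$ satisfies $\|v-u^j\|_1\leq1/k$ and $\cE^k_\eps(v,w)\leq\cF(u^j)+1/k$.
Set $\bar\kappa(\eps):=k$ for $\eps_{k+1}<\eps\leq\eps_k$.
The energy increases with $\kappa$.
So, if $\kappa_\eps\leq\bar\kappa(\eps)$, the upper bound holds at every $u^j$, and by density at every $u$.
The assertions about minima follow from $\Gamma$-convergence and compactness \cite[Chapter 7]{DM}.
\end{proof}

\section{A one-step derivation from nonlinear elasticity}\label{onestep}

In this section we prove Theorem \ref{T3}.
The ansatz and the use of rigidity are adapted from \cite{FJM,FJM2}.
The difference is that the rescaled curvature is unbounded here, so we compare the three- and two-dimensional energies before passing to the limit.

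By isotropy, $Q(\xi\otimes\xi)=b|\xi|^4$.
Plancherel's theorem and the definition of $\eps$ then give
\begin{equation}\label{Plancherel}
\frac{t^2}{12\delta}\int_{\R^2}Q(\nabla^2w)=\eps^2\int_{\R^2}|\nabla^2w|^2\qquad\text{for all }w\in H^2(\R^2).
\end{equation}
Note also that $\delta/\eps^2=12\delta^2/(bt^2)\to0$.

\step{1}{Upper bound}
By Steps 1 and 2 of Section \ref{upper}, we may assume that $u$ has the form \eqref{elementary}.
Let $(u_\eps,w_\eps)$ be given by \eqref{recovery}.
Let $L(A)$ be the minimizing vector $f$ in \eqref{Q}, which is linear in $A$.
Fix $f_0\in C_c^\infty(\omega;\R^3)$ and set
\begin{gather*}
\tau:=\frac{x_3-t/2}{\sqrt\delta},\qquad v:=f_0-\tfrac12|\nabla w_\eps|^2e_3-\tau L(\nabla^2w_\eps),\\
y_t:=x+\delta(u_\eps-\tau\nabla w_\eps)+\sqrt\delta\,w_\eps e_3+\delta\int_0^{x_3}v(x',s)\de s .
\end{gather*}
Here $|\tau|\leq C\eps$.
By \eqref{sizes}, $|v|\leq C\eps^{-1}$ and $|\nabla'v|\leq C\eps^{-2}$.
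We find $\nabla y_t=I+\sqrt\delta\,\Xi+\delta M$, where
\[
\Xi:=e_3\otimes\nabla w_\eps-\nabla w_\eps\otimes e_3,\qquad M=\nabla u_\eps-\tau\nabla^2w_\eps+v\otimes e_3+O(t\eps^{-2}),
\]
and $t\eps^{-2}\to0$.
Since $|\Xi|\leq C\eps^{-1/2}\one_{S_\eps}$ and $|M|\leq C\eps^{-1}$, we have $\nabla y_t\to I$ uniformly on the slab $\R^2\times(0,t)$.
For small $t$, the map $y_t$ is therefore injective, and its third component increases with $x_3$.
As $(y_t)_3(\cdot,0)=\sqrt\delta\,w_\eps\geq0$, it is admissible.

The mean square of $\sqrt\delta\,|\Xi||M|+\delta|M|^2$ over $\Omega_t$ is $O(\delta/\eps^2)$.
Moreover, $\Xi^T\Xi=\nabla w_\eps\otimes\nabla w_\eps+|\nabla w_\eps|^2e_3\otimes e_3$.
Hence
\[
\frac{\nabla y_t^T\nabla y_t-I}{2\delta}=e(u)+f_0\odot e_3-\tau\big(\nabla^2w_\eps+L(\nabla^2w_\eps)\odot e_3\big)+o(1)
\]
in mean square.
Frame indifference, Taylor's formula, and \eqref{Plancherel} yield
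\[
\cI_t(y_t)=\int_\omega\Big(Q_3(e(u)+f_0\otimes e_3)+\eps^2|\nabla^2w_\eps|^2+\eps^{-1-q/2}w_\eps^q\Big)+o(1).
\]
Also $U_t(y_t)=u_\eps+O(t/\eps)\to u$ in $L^1$.
We conclude as in Section \ref{upper}, letting in addition $f_0\to L(e(u))$ in $L^2$.

\step{2}{Lower bound -- rigidity}
Consider a sequence with $t\to0$ and $\cI_t(y)\leq C$; we omit its index.
Extend $y$ to the slab $\R^2\times(0,t)$ by $(x'+\delta u_0(x'),x_3)$, so that $W(\nabla y)\leq C\delta^2$ outside $\Omega_t$.
Fix $N\geq2$ and let $r:=Nt$.
From now on $C$ is independent of $N$, $C_N$ may depend on $N$, and $o(1)$ refers to $t\to0$ with $N$ fixed, uniformly in $x'$.

Let $Z(x'):=B_{2r}(x')\times(0,t)$ and $m(x')^2:=\fint_{Z(x')}\dist^2(\nabla y,SO(3))$.
Then
\begin{equation}\label{m}
\|m\|_2\leq C\delta,\qquad\|m\|_\infty\leq C\delta/t=o(1).
\end{equation}
By Theorem \ref{rigidity} there is $R=R(x')\in SO(3)$ such that $G:=R^T\nabla y-I$ satisfies
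\begin{equation}\label{G}
\fint_{Z(x')}|G|^2\leq C_Nm(x')^2 .
\end{equation}
Let $\rho_r$ be a standard radial mollifier supported in $B_r$, and let $\hat f$ be the mean over $x_3$ of a function $f$.
We write $\langle f\rangle:=(\rho_r*\hat f)(x')$ and $\langle f\rangle_i:=(\partial_i\rho_r*\hat f)(x')$.
Inside these brackets $R=R(x')$ is held fixed.

For $Y:=\langle y\rangle$ and $i,j\in\{1,2\}$ we have
\begin{equation}\label{Y}
R^T\partial_jY=e_j+\langle Ge_j\rangle,\qquad R^T\partial_{ij}Y=\langle Ge_j\rangle_i .
\end{equation}
In particular $|\nabla^2Y|\leq C_Nm/t$.
By \eqref{m}, $\|\nabla^2Y\|_p^p\leq C_N(\delta/t)^pt^{2-p}$.
Since $\beta>2$, this tends to zero for $p>2$ close to $2$.
As $Y=(x',t/2)$ outside a fixed ball, Morrey's inequality and \eqref{Y} give
\begin{equation}\label{uniform}
|\nabla Y-(e_1|e_2)|+|R-I|=o(1).
\end{equation}
Define
\[
u_t:=\frac{Y'-x'}\delta,\qquad w_t:=\frac{Y_3-t/2}{\sqrt\delta},\qquad\bar w_t:=\frac{y_3(\cdot,0)}{\sqrt\delta},\qquad A_t:=\frac{\nabla Y^T\nabla Y-I}{2\delta}.
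\]
Then
\begin{equation}\label{At}
A_t=e(u_t)+\tfrac12\nabla w_t\otimes\nabla w_t+\tfrac\delta2\nabla u_t^T\nabla u_t,\qquad|\delta A_t-\sym\langle G'\rangle|\leq C_Nm^2 .
\end{equation}
In particular $\|A_t\|_2\leq C_N$.

\step{3}{Lower bound -- stretching and bending}
Let $z:=x_3/t-1/2$.
Let $\tilde G:=G$ where $|G|^2\leq\delta/t$, and $\tilde G:=0$ elsewhere.
By \eqref{m} and \eqref{G}, $\langle|G-\tilde G|\rangle=o(1)m$.
Taylor's formula gives $W(\nabla y)\geq Q(\tilde G')-o(1)|G|^2$.
The functions $1$ and $\sqrt{12}\,z$ are orthonormal for the average $\langle\cdot\rangle$, so Bessel's inequality yields
\begin{equation}\label{Bessel}
\langle W(\nabla y)\rangle\geq Q(\langle G'\rangle)+12\,Q(\langle zG'\rangle)-o(1)m^2 .
\end{equation}

Next we identify $\langle zG'\rangle$.
The weight $k(z):=6(\frac14-z^2)$ has mean $1$.
Integrating by parts in $x_i$ and then in $x_3$, we get $12\langle zG_{ji}\rangle=12\langle z(R^Ty)_j\rangle_i=t\langle kG_{j3}\rangle_i$.
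With \eqref{Y} this gives
\begin{equation}\label{shear}
12\langle zG_{ji}\rangle+t\,(R^T\partial_{ij}Y)_3=t\,\langle kG_{j3}+G_{3j}\rangle_i .
\end{equation}

To estimate the right-hand side, tile the slab by cubes of side $t$.
Those that meet $B_r(x')\times(0,t)$ lie in $Z(x')$.
On each such cube, Theorem \ref{rigidity} provides a rotation $R_*$, with a constant independent of $N$.
There we write
\[
G=H+R^T(\nabla y-R_*),\qquad H:=R^TR_*-I .
\]
Since $|\nabla\rho_r|\leq Cr^{-3}$, the terms $R^T(\nabla y-R_*)$ contribute at most $Cm/N$ to \eqref{shear}.
The mean over $x_3$ of $kH_{j3}+H_{3j}$ is $(H+H^T)_{j3}=-(H^TH)_{j3}$.
By \eqref{G}, the mean of $|H|^2$ over the cubes is at most $C_Nm^2$, so the terms $H$ contribute $o(1)m$.
Using \eqref{uniform} to remove $R^T$ from the left-hand side of \eqref{shear}, we obtain
\begin{equation}\label{moment}
\big|12\langle zG'\rangle+t\sqrt\delta\,\nabla^2w_t\big|\leq(C/N+o(1))\,m .
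\end{equation}

For small $t$, \eqref{At}, \eqref{Bessel}, \eqref{moment}, and Young's inequality imply
\[
Q(A_t)+\frac{t^2}{12\delta}Q(\nabla^2w_t)\leq\Big(1+\frac1N\Big)\frac{\langle W(\nabla y)\rangle}{\delta^2}+\frac CN\frac{m^2}{\delta^2}.
\]
We integrate this over the $r$-neighborhood of $\omega$, outside which $w_t$ vanishes.
The extension of $y$ contributes $o(1)$, because the set $\{0<\dist(\cdot,\omega)<2r\}$ has vanishing area.
By \eqref{Plancherel} and \eqref{m},
\begin{equation}\label{compare}
\int_\omega Q(A_t)+\int_{\R^2}\big(\eps^2|\nabla^2w_t|^2+\eps^{-1-q/2}\bar w_t^q\big)\leq\Big(1+\frac1N\Big)\cI_t(y)+\frac CN+o(1).
\end{equation}

\step{4}{Conclusion}
We verify \eqref{errors} for $(u_t,w_t,\bar w_t,A_t)$.
Integrating the trace of \eqref{At} gives $\|\nabla w_t\|_2\leq C_N$.
By Korn's inequality,
\[
\|\nabla u_t\|_2\leq C\big(\|A_t\|_2+\|\nabla w_t\|_\infty\|\nabla w_t\|_2+\|\delta\nabla u_t\|_\infty\|\nabla u_t\|_2\big).
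\]
By \eqref{uniform}, $\delta\nabla u_t$ and $\sqrt\delta\,\nabla w_t$ tend to zero uniformly.
Hence $\sqrt\delta\,\|\nabla u_t\|_2\to0$, and the first term in \eqref{errors} tends to zero.
The second term is zero.

For the third, \eqref{G} and \eqref{uniform} give $\frac1t\int_{\R^2\times(0,t)}|\nabla y-I|^2\to0$.
With $g:=y_3-x_3$ we then have
\[
\sqrt\delta\,\|w_t-\bar w_t\|_2=\|\rho_r*\hat g-g(\cdot,0)\|_2\leq(r+t)\Big(\frac1t\int_{\R^2\times(0,t)}|\nabla g|^2\Big)^{1/2}=o(t),
\]
that is, $\|w_t-\bar w_t\|_2=o(\eps)$.

Finally we compare $u_t$ with $U_t(y)$.
By \eqref{G} and Poincar\'e's inequality, $\hat y$ differs from an affine map by at most $C_Nt\,m(x')$ in quadratic mean on $B_{2r}(x')$.
Convolution with $\rho_r$ fixes affine maps, so $\fint_{B_r(x')}|\hat y-Y|^2\leq C_Nt^2m(x')^2$.
Integrating in $x'$ gives $\|U_t(y)-u_t\|_2\leq C_Nt$.

Proposition \ref{P} now shows that $\{U_t(y)\}$ is precompact in $L^1$.
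If $U_t(y)\to u$, then $u\in\cA$, and \eqref{compare} gives $\cF(u)\leq(1+\frac1N)\liminf\cI_t(y)+C/N$.
Letting $N\to\infty$ completes the proof of Theorem \ref{T3}.\qed

\section{The uniformly compressed sheet}\label{example}

For uniform compression the two ends of \eqref{sandwich} are of the same order.

\begin{proposition}\label{uniformcompression}
Assume $(H_1)$ and $(H_2)$, and let $u_0(x)=-\lambda x$ near $\overline\omega$, with $\lambda>0$.
There is $C=C(\omega,Q,q)$ such that
\[
C^{-1}\min\{\lambda^2,\lambda^\alpha\}\leq\min\cF\leq\inf_\cT\cF\leq C\min\{\lambda^2,\lambda^\alpha\}.
\]
\end{proposition}

\begin{proof}
Let $u\in\cA$, and fix a disc of radius $2r$ in $\omega$.
The function $(u-u_0)\cdot e_1$ has compact support.
On almost every horizontal line $L$ within distance $r$ of the center, integrating its derivative gives
\[
\lambda r\leq\int_{L\cap\omega}|e(u)|+\sum_L|[u_1]| .
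\]
So either $\int_{L\cap\omega}|e(u)|^2\geq\lambda^2/C$ or $\sum_L|[u_1]|^\alpha\geq(\lambda r/2)^\alpha$.
The lower bound follows from Theorem \ref{slicing}.

The competitor $u_0$ has energy $C\lambda^2$.
For the other upper bound let $\varrho:=\dist(\cdot,\partial\omega)$.
Let $X$ be the set of centers of the squares in a Whitney decomposition of $\omega$, and let $\Pi(x)$ be a point of $X$ nearest to $x\in\omega$.
Then $|\Pi(x)-x|\leq\varrho(x)/2$.
It follows that the cells $\{\Pi=p\}$ are locally finite in $\omega$, and that each is the intersection of $\omega$ with a convex subset of the closed disc of center $p$ and radius $\varrho(p)$.
The jump of $\Pi$ from the cell of $p$ to that of a neighbor $p'$ is $p'-p$.
This is a positive multiple of the normal, of length at most $2\varrho(p)$.
Since $\omega$ is Lipschitz,
\[
\int_{J_\Pi}|[\Pi]|^\alpha\de\cH^1\leq C\sum_{p\in X}\varrho(p)^{1+\alpha}\leq C\int_\omega\varrho^{\alpha-1}\de x<+\infty .
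\]
Choose $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $\{\varrho>\eta\}$, with $|\nabla\chi|\leq C/\eta$.
The field $u:=u_0-\lambda\chi\,(\Pi-x)$ lies in $\cA$ and jumps on finitely many segments, so it is tame.
We have $e(u)=0$ on $\{\varrho>\eta\}\cap\omega$ and $|e(u)|\leq C\lambda$ in the rest of $\omega$.
Thus $\cF(u)\leq C\lambda^2\eta+C\lambda^\alpha$, and we let $\eta\to0$.
\end{proof}

By Jensen's inequality, a field without jumps has energy at least $\lambda^2Q(I)\cL^2(\omega)$.
For large $\lambda$, every limit of almost minimizers of $\cE_\eps^\infty$ or of $\cI_t$ therefore has a jump set of positive length, although the sheets themselves are intact.

\begin{remark}
Let $q=0$.
Replace $(u,w)$ by $(\lambda u,\sqrt\lambda\,w)$ and divide $\cE^\infty_\eps$ by $\lambda^2$.
Up to normalizations, this gives the functional of \cite{BCM}, with thickness $\sigma=\eps\lambda^{-1/2}$ and bonding strength $\gamma=\eps^{-1}\lambda^{-2}$, so that $\sigma\gamma=\lambda^{-5/2}$.
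For a square clamped along one side, in the regime just below $\sigma\gamma=1$, that paper proves a lower bound of order $(\sigma\gamma)^{2/3}$ and an upper bound of order $(\sigma\gamma)^{2/5}$.
Our competitors are admissible for that boundary condition, and $\lambda^{\alpha-2}=(\sigma\gamma)^{2/3}$.
By Proposition \ref{uniformcompression} and \eqref{sandwich}, the lower bound is thus the sharp one when $\sigma\to0$ with $\sigma\gamma\leq1$ fixed.
\end{remark}

\section{Conclusions}\label{concl}

Bending and lift-off combine to give a compressed sheet a softening interfacial law, with an explicit exponent and a coefficient determined by a one-dimensional problem.
The law is of degree $\alpha<1$ even when every interfacial energy in the initial model is of degree one.
Once separation from a support is allowed, dimension reduction can therefore lead out of the class of energies used in \cite{CMMO,CF}.
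Structured deformations for more general surface terms are studied in \cite{DF}.

The main question left open is whether every $u$ with $\cF(u)<+\infty$ can be approximated in energy by tame displacements.
This concerns only the functional \eqref{F}, and a positive answer would turn Theorems \ref{T1} and \ref{T3} into full $\Gamma$-convergence results for intact sheets.
We have also not identified the limit for a fixed finite $\kappa$, where slips and rucks interact, or the three-dimensional limit for $\beta\leq2$.

\begin{thebibliography}{99}

\bibitem{Al} {\sc G. Alberti}: \emph{A Lusin type theorem for gradients}. J. Funct. Anal., \textbf{100} (1991), 110--118.

\bibitem{ABG} {\sc R. Alicandro, A. Braides, and M. S. Gelli}: \emph{Free-discontinuity problems generated by singular perturbation}. Proc. Roy. Soc. Edinburgh Sect. A, \textbf{128} (1998), 1115--1129.

\bibitem{AT} {\sc S. Almi and E. Tasso}: \emph{Brittle fracture in linearly elastic plates}. arXiv:2006.09150.

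\bibitem{ACD} {\sc L. Ambrosio, A. Coscia, and G. Dal Maso}: \emph{Fine properties of functions with bounded deformation}. Arch. Rational Mech. Anal., \textbf{139} (1997), 201--238.

\bibitem{AFP} {\sc L. Ambrosio, N. Fusco, and D. Pallara}: \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BH} {\sc J.-F. Babadjian and D. Henao}: \emph{Reduced models for linearly elastic thin films allowing for fracture, debonding or delamination}. arXiv:1509.03432.

\bibitem{BK} {\sc J. Bedrossian and R. V. Kohn}: \emph{Blister patterns and energy minimization in compressed thin films on compliant substrates}. Comm. Pure Appl. Math., \textbf{68} (2015), 472--510.

\bibitem{BCD} {\sc G. Bellettini, A. Coscia, and G. Dal Maso}: \emph{Compactness and lower semicontinuity properties in $SBD(\Omega)$}. Math. Z., \textbf{228} (1998), 337--351.

\bibitem{BCDM} {\sc H. Ben Belgacem, S. Conti, A. DeSimone, and S. M\"uller}: \emph{Rigorous bounds for the F\"oppl--von K\'arm\'an theory of isotropically compressed plates}. J. Nonlinear Sci., \textbf{10} (2000), 661--683.

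\bibitem{BCM} {\sc D. P. Bourne, S. Conti, and S. M\"uller}: \emph{Energy bounds for a compressed elastic film on a substrate}. J. Nonlinear Sci., \textbf{27} (2017), 453--494.

\bibitem{BF} {\sc A. Braides and I. Fonseca}: \emph{Brittle thin films}. Appl. Math. Optim., \textbf{44} (2001), 299--323.

\bibitem{CMMO} {\sc G. Carita, J. Matias, M. Morandotti, and D. R. Owen}: \emph{Dimension reduction in the context of structured deformations}. J. Elasticity, \textbf{133} (2018), 1--35.

\bibitem{CF} {\sc R. Choksi and I. Fonseca}: \emph{Bulk and interfacial energy densities for structured deformations of continua}. Arch. Rational Mech. Anal., \textbf{138} (1997), 37--103.

\bibitem{CFI} {\sc S. Conti, M. Focardi, and F. Iurlano}: \emph{Phase field approximation of cohesive fracture models}. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, \textbf{33} (2016), 1033--1067.

\bibitem{DM} {\sc G. Dal Maso}: \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, Boston, 1993.

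\bibitem{DD} {\sc B. Davidovitch and V. D\'emery}: \emph{Rucks and folds: delamination from a flat rigid substrate under uniaxial compression}. arXiv:2007.04748.

\bibitem{DF} {\sc D. Donati and M. Friedrich}: \emph{Structured deformations for energies with general surface terms}. arXiv:2606.10556.

\bibitem{FP} {\sc R. C. Fletcher and D. D. Pollard}: \emph{Anticrack model for pressure solution surfaces}. Geology, \textbf{9} (1981), 419--424.

\bibitem{FJM} {\sc G. Friesecke, R. D. James, and S. M\"uller}: \emph{A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity}. Comm. Pure Appl. Math., \textbf{55} (2002), 1461--1506.

\bibitem{FJM2} {\sc G. Friesecke, R. D. James, and S. M\"uller}: \emph{A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence}. Arch. Rational Mech. Anal., \textbf{180} (2006), 183--236.

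\bibitem{JS} {\sc W. Jin and P. Sternberg}: \emph{Energy estimates for the von K\'arm\'an model of thin-film blistering}. J. Math. Phys., \textbf{42} (2001), 192--199.

\bibitem{KAM} {\sc J. M. Kolinski, P. Aussillous, and L. Mahadevan}: \emph{Shape and motion of a ruck in a rug}. Phys. Rev. Lett., \textbf{103} (2009), 174302.

\bibitem{L} {\sc P.-L. Lions}: \emph{The concentration-compactness principle in the calculus of variations. The limit case, Part 1}. Rev. Mat. Iberoamericana, \textbf{1} (1985), 145--201.

\bibitem{LV} {\sc P.-L. Lions and C. Villani}: \emph{R\'egularit\'e optimale de racines carr\'ees}. C. R. Acad. Sci. Paris S\'er. I Math., \textbf{321} (1995), 1537--1541.

\bibitem{T} {\sc R. Temam}: \emph{Mathematical Problems in Plasticity}. Gauthier-Villars, Paris, 1985.

\bibitem{VBA} {\sc D. Vella, A. Boudaoud, and M. Adda-Bedia}: \emph{Statics and inertial dynamics of a ruck in a rug}. Phys. Rev. Lett., \textbf{103} (2009), 174301.

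\bibitem{ZA} {\sc K. Zhang and M. Arroyo}: \emph{Understanding and strain-engineering wrinkle networks in supported graphene through simulations}. J. Mech. Phys. Solids, \textbf{72} (2014), 61--74.

\end{thebibliography}
\end{document}
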